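# On Markov games with the expected average reward criterion: successive approximations without minorization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper takes up the work of Tanaka and Wakuta [14] on zero-sum Markov games with compact metric state and action spaces and a weakly continuous transition law. They suppose that the functional equation of the average reward criterion has a continuous solution. They then prove that White's method [15] converges uniformly to it if, after a fixed number of steps, one state $s_0$ is occupied with probability at least $\alpha>0$ under all policies.

Later convergence theorems are mainly of two kinds. Some obtain a contraction from a minorization or scrambling condition, as in [7] and [9] for one player. Others damp the iteration. For finite state spaces this is done in [6] and [2], and the damped method converges whenever a solution exists [2, Theorem 15]. For infinite state spaces, the corresponding theorems of Ishikawa [10] and Lins [12] require compactness of the iterates. The undamped method is analysed completely in [13] for finite one-player models.

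Here we determine how far the assumption of [14] can be weakened. Call a reward *solvable* if the functional equation has a continuous solution.

* Under an equicontinuity assumption on the law, White's method converges for every solvable reward **if and only if** the law has no *trap* (Theorem 1). Traps depend only on the supports of the law. This contains the theorem of [14], and it applies to every law that is continuous in total variation.
* If every closed set in which the players can jointly keep the play contains $s_0$, a simple modification of White's method converges uniformly for every solvable reward (Theorem 2). The state $s_0$ need never be reached, and no minorization, equicontinuity or aperiodicity is assumed. Both White's method and the damped method can fail in this situation.
* If we assume only that any two such closed sets meet, a method with restarts, whose run lengths depend on the law, converges uniformly for every solvable reward (Theorem 3).
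* There is a law with just two minimal such sets for which **no** method depending continuously on the reward converges to a continuous solution for all solvable rewards (Theorem 4).

No rate of convergence is claimed.

Several ideas are borrowed. Equicontinuity of Markov operators goes back to Jamison [11]. A pair of limit points at maximal distance is used in [12]. Stopping the play at a recurrent state is the basis of Bertsekas' method [4], and our stopping probabilities imitate the logarithmic schedule of simulated annealing. Lemma 3 uses the relaxed limits of Barles and Perthame [3]. Choosing the smoothest approximate solution is the principle of Tikhonov regularization.

## 2. Preliminaries

Throughout we assume that (1) $S$, $A$ and $B$ are nonempty compact metric spaces, (2) the reward $r$ is continuous on $Z=S\times A\times B$, and (3) the law $q(\cdot|z)$ is weakly continuous in $z\in Z$. A state $s_0$ is fixed. Every metric is written $\rho$, and $\|\cdot\|$ is the supremum norm. We put
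$$\operatorname{sp}(x)=\sup x-\inf x,\qquad \operatorname{osc}_\delta(x)=\sup_{\rho(s,t)\le\delta}|x(s)-x(t)|.$$

Let $P_A$ and $P_B$ be the spaces of probability measures on $A$ and $B$, with the weak topology. Functions on $Z$ are extended to $S\times P_A\times P_B$ by integration. For $G\in C(Z)$, the function
$$\operatorname{val}G(s)=\max_{\mu\in P_A}\min_{\lambda\in P_B}G(s,\mu,\lambda)=\min_{\lambda\in P_B}\max_{\mu\in P_A}G(s,\mu,\lambda)$$
is continuous [14, §2]. Player I maximizes and player II minimizes. If $\mu$ is optimal for I in $G(s,\cdot,\cdot)$ and $\lambda$ is optimal for II in $G'(s,\cdot,\cdot)$, then
$$\operatorname{val}G(s)-\operatorname{val}G'(s)\le (G-G')(s,\mu,\lambda).\tag{2.1}$$

For a bounded Borel function $x$, write $qx(z)=\int x\,dq(\cdot|z)$. For $x\in C(S)$ define
$$Tx=\operatorname{val}(r+qx),\qquad Hx(s)=\max_{a,b}qx(s,a,b).$$
Both operators are monotone and commute with the addition of constants. By (2.1),
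$$-H(y-x)\le Tx-Ty\le H(x-y),\tag{2.2}$$
so $T$ is nonexpansive. The functional equation is
$$d+u=Tu,\qquad d\in\mathbb R,\quad u\in C(S).\tag{2.3}$$
Thus a solution is always continuous, and solvability of $r$ is condition (4) of [14]. The constant $d=\lim T^n0/n$ is unique.

A *one-step operator* is an operator $Qx(s)=qx(s,f(s),g(s))$, where $f:S\to P_A$ and $g:S\to P_B$ are Borel maps. A product $Q_1\cdots Q_n$ describes $n$ steps under a pair of Markov policies.

A continuous function on $Z$ has Borel maximizers and minimizers in $(a,b)$ [14, Lemma 3]. Applying this to the distance from a nonempty closed set $D\subset Z$, we obtain Borel maps $a(\cdot),b(\cdot)$ with $(s,a(s),b(s))\in D$ for every $s$ in the projection of $D$. We call this a *selection from $D$*.

We need three lemmas.

**LEMMA 1.** *Let $G\in C(Z)$ and $x\in C(S)$ satisfy $\min_{a,b}G\le x\le\max_{a,b}G$. Then $x(s)=G(s,f(s),g(s))$ for some Borel maps $f,g$.*

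PROOF. Let $(a_0(s),b_0(s))$ be a Borel minimizer and $(a_1(s),b_1(s))$ a Borel maximizer. For $0\le t\le1$ put $f_t=(1-t)\delta_{a_0}+t\delta_{a_1}$ and $g_t=(1-t)\delta_{b_0}+t\delta_{b_1}$. The function $J(s,t)=G(s,f_t(s),g_t(s))$ is Borel in $s$ and continuous in $t$. Hence there is a least $t(s)$ with $J(s,t(s))=x(s)$. It is Borel, because $t(s)\le t$ exactly when $\max_{t'\le t}J(s,t')\ge x(s)$. ∎

**LEMMA 2.** *There is a closed set $\Sigma_A\subset P_A\times A$ whose section at each $\mu$ is a nonempty subset of the support of $\mu$. There is a similar set $\Sigma_B$ for $B$.*

PROOF. For each $k\ge1$, cover $A$ by $n_k$ Borel sets of diameter at most $1/k$. Let $\Sigma_A$ consist of the pairs $(\mu,a)$ such that, for every $k$, the closed ball of radius $1/k$ about $a$ has $\mu$-measure at least $2^{-k-1}/n_k$. This measure is upper semicontinuous in $(\mu,a)$, so $\Sigma_A$ is closed. Its sections clearly lie in the supports.

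A point violating the $k$th condition belongs to a covering set of measure less than $2^{-k-1}/n_k$. So the points violating some condition have measure at most $1/2$, and the section is nonempty. ∎

A nonempty closed set $C\subset S$ is called *invariant* if for each $s\in C$ there is a pair $(a,b)$ with $q(C|s,a,b)=1$.

**LEMMA 3.** *Let $y_k\in C(S)$ be uniformly bounded, with $\max y_k\to m$. Suppose that $y_k\le Hy_{k'}+\varepsilon_k$, where $k'\in\{k-1,k\}$ and $\varepsilon_k\to0$. Let $C$ be the set of states $s$ for which there are $k_i\to\infty$ and $s_i\to s$ with $y_{k_i}(s_i)\to m$. Then $C$ is invariant.*

PROOF. Let $\bar y_l$ be the upper semicontinuous envelope of $\sup_{k\ge l}y_k$. These functions decrease to an upper semicontinuous function $\bar y\le m$, and $C=\{\bar y=m\}$. So $C$ is closed, and it is nonempty by compactness.

For $s\in C$ take $k_i,s_i$ as in the statement, and let $(a_i,b_i)$ attain $Hy_{k_i'}(s_i)$. We may assume that $(a_i,b_i)\to(a,b)$. By (3), $q\bar y_l$ is upper semicontinuous, so $q\bar y_l(s,a,b)\ge m$ for every $l$. Hence $q\bar y(s,a,b)\ge m$, which gives $q(C|s,a,b)=1$. ∎

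## 3. The method of successive approximations

White's method starts from $v_0\in C(S)$ and computes
$$V_n=Tv_{n-1},\qquad d_n=V_n(s_0),\qquad v_n=V_n-d_n.\tag{3.1}$$
In [14], $v_0=\operatorname{val}r$. We use the following assumption.

**ASSUMPTION 1.** For each $h\in C(S)$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that
$$|qQ_1\cdots Q_nh(z)-qQ_1\cdots Q_nh(z')|\le\varepsilon$$
whenever $n\ge n_0$, $\rho(z,z')<\delta$, and $Q_1,\dots,Q_n$ are one-step operators.

This holds if $q$ is continuous in total variation, and in particular if $S$ is finite. It also holds under the assumption of [14], since a fixed number of steps then multiplies the span of any bounded Borel function by at most $1-\alpha$. It implies no minorization: a rotation of the circle satisfies it.

A *clock* is a nonempty compact metric space $\Theta$ with an isometric bijection $\tau$ all of whose forward orbits are dense. Cyclic permutations and irrational rotations are examples. Backward orbits are dense too, because $\rho(\tau^{-n}\theta,\eta)=\rho(\theta,\tau^n\eta)$.

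**DEFINITION.** A *trap* consists of a clock and closed sets $\mathcal A\subset\Theta\times S\times A$ and $\mathcal B\subset\Theta\times S\times B$ with the following properties. Write $A_\theta(s)$ and $B_\theta(s)$ for their sections, and put
$$E_\theta=\{s:A_\theta(s)\ne\emptyset\},\qquad F_\theta=\{s:B_\theta(s)\neq\emptyset\}.$$
We require that

(i) $E_\theta\cap F_\theta=\emptyset$ for every $\theta$;

(ii) $\bigcup_\theta E_\theta$ and $\bigcup_\theta F_\theta$ are the same nonempty set $K$;

(iii) if $a\in A_\theta(s)$ and $b\in B_\eta(s)$, then $q(E_{\tau\theta}\cap F_{\tau\eta}|s,a,b)=1$.

Thus each player can drive the play through his own family of sets, provided the opponent uses actions belonging to the trap.

**THEOREM 1.** *Under Assumption 1 the following are equivalent.*

(a) *The law $q$ has no trap.*

(b) *For every solvable $r$ and every $v_0\in C(S)$, the sequence $(d_n,v_n)$ converges uniformly to a solution of (2.3).*

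(c) *For every solvable $r$, the sequence $v_n$ with $v_0=\operatorname{val}r$ converges pointwise.*

*Without Assumption 1, (a) still gives the convergence in (b) for each solvable $r$ and each $v_0$ for which $\{v_n\}$ is equicontinuous.*

PROOF. Clearly (b) implies (c).

*(a) implies (b).* Let $(d,u)$ be a solution. Replacing $r$ by $r-d$, we assume that $d=0$. Put $x_n=T^nv_0$. Then $\|x_n-u\|\le\|v_0-u\|$, and $v_n=x_n-x_n(s_0)$ for $n\ge1$. It suffices to prove that $x_n$ converges uniformly.

By (2.2) and Lemma 1, $x_{n+1}-u=Q_n(x_n-u)$ for some one-step operator $Q_n$. Assumption 1 with $h=v_0-u$ therefore shows that the continuous functions $q(x_n-u)$ are equicontinuous. Since $x_{n+1}=\operatorname{val}(r+qx_n)$, the sequence $\{x_n\}$ is relatively compact. This is the only use of Assumption 1 in this implication, so the rest of the argument also proves the last assertion of the theorem.

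Let $\Omega$ be the set of limit points of $\{x_n\}$. It is compact and $T\Omega=\Omega$. A nonexpansive map of a compact metric space onto itself is an isometry [8], so $T$ is an isometric bijection of $\Omega$. If $x_n$ is within $\varepsilon$ of $y$, and $x_m$ with $m>n$ is within $\varepsilon$ of $y'$, then $\|T^{m-n}y-y'\|\le2\varepsilon$. Hence all forward and backward orbits in $\Omega$ are dense, and $\Omega$ with $\tau=(T|_\Omega)^{-1}$ is a clock.

Suppose that $\Omega$ has more than one element. The functions $y^+=\max_{y\in\Omega}y$ and $y^-=\min_{y\in\Omega}y$ are continuous, and $c=\max(y^+-y^-)>0$. Put
$$K=\{y^+-y^-=c\},\qquad E_y=K\cap\{y=y^+\},\qquad F_y=K\cap\{y=y^-\}.$$
Then (i) and (ii) hold, and
$$E_y\cap F_{y'}=\{y-y'=c\}.\tag{3.2}$$

For $s\in E_y$, let $A_y(s)$ consist of all $a$ such that $(\mu,a)\in\Sigma_A$ for some $\mu$ optimal for I in $(r+q\tau y)(s,\cdot,\cdot)$. For $s\in F_y$ define $B_y(s)$ in the same way, using $\Sigma_B$ and player II. These sections are nonempty, and we take all other sections to be empty. Optimality is preserved under limits of $(y,s,\mu)$, so Lemma 2 and compactness show that $\mathcal A$ is closed. The same holds for $\mathcal B$.

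Let $a\in A_y(s)$ and $b\in B_{y'}(s)$ come from $\mu$ and $\lambda$. By (3.2) and (2.1),
$$c=T\tau y(s)-T\tau y'(s)\le q(\tau y-\tau y')(s,\mu,\lambda).$$
The function $q(\tau y-\tau y')(s,\cdot,\cdot)$ is continuous and at most $c$. So it equals $c$ on the product of the supports of $\mu$ and $\lambda$, and in particular at $(a,b)$. By (3.2) this gives (iii). We have constructed a trap, contrary to (a). Thus $\Omega$ is a single point and $x_n$ converges.

*(c) implies (a).* Given a trap, we construct in three steps a reward violating (c).

Let $\mathcal A^*\subset S\times A$ and $\mathcal B^*\subset S\times B$ be the projections of $\mathcal A$ and $\mathcal B$. Put
$$W_\theta=\{(s,a,b):a\in A_\theta(s),\ (s,b)\in\mathcal B^*\},$$
$$W'_\theta=\{(s,a,b):(s,a)\in\mathcal A^*,\ b\in B_\theta(s)\}.$$
By (ii) these sets project onto $E_\theta$ and $F_\theta$. By (iii),
$$q(E_{\tau\theta}|\cdot)=1\text{ on }W_\theta,\qquad q(F_{\tau\theta}|\cdot)=1\text{ on }W'_\theta.\tag{3.3}$$
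The set of $\theta$ with $E_\theta\ne\emptyset$ is closed, nonempty and mapped into itself by $\tau$. It is therefore all of $\Theta$. Likewise every $F_\theta$ is nonempty.

Write $E_\theta^t$ for the closed set $\bigcup_{\rho(\eta,\theta)\le t}E_\eta$, and define $F_\theta^t$ similarly. By (i) and compactness there is $\gamma>0$ such that $E_\theta^{2\gamma}\cap F_\theta^{2\gamma}=\emptyset$ for all $\theta$. Put
$$\Lambda(\eta,\theta)=\bigl(1-\rho(\eta,\theta)/\gamma\bigr)^+.$$

*Step 1: a class of continuation payoffs.* Fix $\theta_0$ and a continuous $h:S\to[0,1]$ equal to $1$ on $E_{\theta_0}^{2\gamma}$ and to $0$ on $F_{\theta_0}^{2\gamma}$. Let $\mathcal G_n$ be the set of all functions $qQ_1\cdots Q_mh$ with $m\ge n$. Let $\mathcal G$ be the intersection of the uniform closures of the sets $\mathcal G_n$.

By Assumption 1, $\mathcal G$ is an equicontinuous family of maps from $Z$ to $[0,1]$. Moreover, any sequence $G_i\in\mathcal G_{n_i}$ with $n_i\to\infty$ has a subsequence converging uniformly to a member of $\mathcal G$. Indeed, a subsequence converging on a countable dense set is uniformly Cauchy by Assumption 1. Finally,
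$$G\in\mathcal G,\quad x\in C(S),\quad \min_{a,b}G\le x\le\max_{a,b}G\quad\Longrightarrow\quad qx\in\mathcal G.\tag{3.4}$$
To see this, let $Q$ correspond to the maps $f,g$ of Lemma 1. If $qQ_1\cdots Q_mh$ is within $\varepsilon$ of $G$, then $qQQ_1\cdots Q_mh$ is within $\varepsilon$ of $qx$.

Say that $G\in\mathcal G$ has *phase* $\theta$ if, for every $\eta$,
$$G\ge\Lambda(\eta,\theta)\text{ on }W_\eta,\qquad 1-G\ge\Lambda(\eta,\theta)\text{ on }W'_\eta.$$
We show that some $G_0$ has phase $\theta_0$. Put $\theta_j=\tau^j\theta_0$, and let $Q_j$ be given by a selection from the closed set $\bigcup_{\rho(\eta,\theta_j)\le\gamma}(W_\eta\cup W'_\eta)$. The sets $E^\gamma_{\theta_j}$ and $F^\gamma_{\theta_j}$ are disjoint. So by (3.3) this step carries them, with probability one, into $E^\gamma_{\theta_{j+1}}$ and $F^\gamma_{\theta_{j+1}}$ respectively.

There are infinitely many $n$ with $\rho(\theta_{n+1},\theta_0)\le\gamma$. For these $n$, the function $qQ_1\cdots Q_nh$ equals $1$ on $W_\eta$ and $0$ on $W'_\eta$ whenever $\rho(\eta,\theta_0)\le\gamma$. A uniform limit along a subsequence is the required $G_0$.

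*Step 2: the reward.* For $t\ge0$, let $\omega_0(t)$ be the supremum of $0$ and of all the numbers
$$\Lambda(\eta,\theta)-G(s,a,b)\qquad\text{with } a\in A_\eta(s),\ \rho((s,b),\mathcal B^*)\le t,$$
$$\Lambda(\eta,\theta)-1+G(s,a,b)\qquad\text{with } b\in B_\eta(s),\ \rho((s,a),\mathcal A^*)\le t,$$
where $\eta,\theta$ are arbitrary and $G$ has phase $\theta$.

We claim that $\omega_0(t)\to0$ as $t\to0$. Consider numbers $\Lambda(\eta_i,\theta'_i)-G_i(z_i)$ of the first kind, with $t_i\to0$. Along a subsequence $(\eta_i,z_i)\to(\eta,z)$, and closedness gives $z\in W_\eta$. Hence $G_i(z)\ge\Lambda(\eta,\theta'_i)$. By equicontinuity of $\mathcal G$ and uniform continuity of $\Lambda$, the upper limit of our numbers along this subsequence is at most $0$. The second kind is treated in the same way, and the claim follows.

Since $\omega_0$ is bounded and nondecreasing, the function given by $\omega(0)=0$ and $\omega(t)=t^{-1}\int_t^{2t}\omega_0$ is a continuous majorant of it. Define
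$$\varphi(s,a)=\omega\bigl(\rho((s,a),\mathcal A^*)\bigr),\qquad \psi(s,b)=\omega\bigl(\rho((s,b),\mathcal B^*)\bigr),$$
$$r=\bigl(\psi-\min_b\psi\bigr)-\bigl(\varphi-\min_a\varphi\bigr).$$
Then $r$ is continuous and $\operatorname{val}r=0$. Both minima vanish on $K$.

*Step 3: the oscillation.* Let $G$ have phase $\theta$, and put $x=\operatorname{val}(r+G)$. As $\operatorname{val}r=0$, we have $\min_{a,b}G\le x\le\max_{a,b}G$. Thus $0\le x\le1$, and $qx\in\mathcal G$ by (3.4). If $a\in A_\eta(s)$, then for every $b$,
$$(r+G)(s,a,b)=\psi(s,b)+G(s,a,b)\ge\Lambda(\eta,\theta).$$
This inequality and its counterpart for player II give
$$x\ge\Lambda(\eta,\theta)\text{ on }E_\eta,\qquad 1-x\ge\Lambda(\eta,\theta)\text{ on }F_\eta.\tag{3.5}$$
By (3.3) and the identity $\Lambda(\tau\eta,\theta)=\Lambda(\eta,\tau^{-1}\theta)$, the function $qx$ has phase $\tau^{-1}\theta$.

Put $x_0=\operatorname{val}(r+G_0)$ and $x_n=T^nx_0$. By induction $x_n$ satisfies (3.5) with $\theta=\tau^{-n}\theta_0$. Choose $\eta,\eta'$ and states $s\in E_\eta\cap F_{\eta'}$ and $t\in F_\eta$. Along times $n\to\infty$ for which $\tau^{-n}\theta_0\to\eta$, we have $x_n(s)-x_n(t)\to1$. Along times for which $\tau^{-n}\theta_0\to\eta'$, the upper limit of this difference is at most $0$. So the difference diverges.

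Finally put $r'(s,a,b)=r(s,a,b)+qx_0(s,a,b)-x_0(s)$. Its operator is $T'y=T(y+x_0)-x_0$. Hence $r'$ has the solution $(0,-x_0)$, and $(T')^n\operatorname{val}r'=x_{n+1}-x_0$. For this reward $v_n(s)-v_n(t)$ diverges, so (c) fails. ∎

**REMARK 1.** The assumption of [14] excludes traps. By (3.3), suitable Markov policies lead in $N$ steps from $E_\theta$ into $E_{\tau^N\theta}$, and from $F_\theta$ into $F_{\tau^N\theta}$. These two disjoint sets cannot both contain $s_0$. Thus Theorem 1 contains the convergence theorem of [14].

**REMARK 2.** If $q(\{s\}|s,a,b)>0$ on $Z$, there is no trap. Indeed, a state in $F_\eta$ would lie in every $F_{\tau^n\eta}$, hence in every $F_\theta$, contrary to (i) and (ii).

**REMARK 3.** Infinite clocks are needed. An irrational rotation of $\mathbb R/\mathbb Z$ has the trap $E_\theta=\{\theta\}$, $F_\theta=\{\theta+1/2\}$. It has no trap with a finite clock, because all its positive powers have dense orbits.

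For laws continuous in total variation, solvability can be decided as well. Following [1], where the state space is finite, call a nonempty closed set $E$ a *dominion* of player I if for each $s\in E$ there is $a$ with $q(E|s,a,b)=1$ for all $b$. Dominions of player II are defined symmetrically.

**COROLLARY.** *Let $q$ be continuous in total variation. Then (3.1) converges uniformly to a solution for every continuous $r$ and every $v_0$ if and only if $q$ has no trap and every dominion of I meets every dominion of II.*

PROOF. By Theorem 1, it suffices to show that the condition on dominions is equivalent to solvability of all rewards.

Let $E$ and $F$ be disjoint dominions of I and II. Take a continuous reward $r(s)$ equal to $1$ on $E$ and to $0$ on $F$. Then $T^n0\ge n$ on $E$ and $T^n0\le0$ on $F$, so $r$ is not solvable.

Conversely, let $r$ be arbitrary. For $0<\beta<1$, let $x_\beta$ be the fixed point of the contraction $x\mapsto T(\beta x)$, and put $y_\beta=x_\beta-\min x_\beta$. Then
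$$d_\beta+y_\beta=\operatorname{val}(r+\beta qy_\beta),$$
where $d_\beta=(1-\beta)\min x_\beta$ satisfies $|d_\beta|\le\|r\|$. The map $x\mapsto qx$ sends bounded sets to relatively compact subsets of $C(Z)$. If $y_\beta$ is bounded along a sequence $\beta\to1$, a further subsequence therefore converges to a solution.

Otherwise we divide by $\max y_\beta$ and obtain a uniform limit $y=\operatorname{val}(qy)$ with $\min y=0$ and $\max y=1$. Actions in the supports of optimal strategies show that $\{y=1\}$ is a dominion of I and that $\{y=0\}$ is a dominion of II. These sets are disjoint. ∎

## 4. Modified methods of successive approximations

We now drop Assumption 1 and allow traps.

**ASSUMPTION 2.** Every invariant set contains $s_0$.

For an invariant set $C$, a selection from the closed set $\{z:q(C|z)=1\}$ keeps the play in $C$. So Assumption 2 holds if, under each pair of pure stationary policies and from each initial state, every neighbourhood of $s_0$ is visited with positive probability. No uniformity is required. In particular it follows from the assumption of [14]. It also holds, with $s_0=0$, for every law on $S=[0,1]$ such that $q(\{s/2\}|s,a,b)>0$ on $Z$.

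With $d_n$ given by (3.1), put $\bar d_n=(d_1+\dots+d_n)/n$. Starting from $w_0=0$, define
$$w_n(s)=\bigl(1-n^{-\rho(s,s_0)}\bigr)\bigl(Tw_{n-1}(s)-\bar d_n\bigr).\tag{4.1}$$
The factor spreads the normalization $w_n(s_0)=0$ over a slowly shrinking neighbourhood of $s_0$. It contains no parameter depending on $r$ or $q$.

**THEOREM 2.** *Under Assumption 2, let $r$ be solvable. Then (2.3) has exactly one solution $(d,u)$ with $u(s_0)=0$, and $(\bar d_n,w_n)$ converges uniformly to it.*

PROOF. Let $(d,u)$ be any solution with $u(s_0)=0$. We prove convergence to it, which also gives uniqueness. Since $n\bar d_n=T^nv_0(s_0)$ and $nd=T^nu(s_0)$,
$$|\bar d_n-d|\le\|v_0-u\|/n.\tag{4.2}$$

Fix $\varepsilon>0$. Choose $\delta\in(0,1/2]$ such that $|u(s)|\le\varepsilon$ when $\rho(s,s_0)\le2\delta$. Put $\kappa_n(s)=n^{-\rho(s,s_0)}$. Then
$$w_n-u=(1-\kappa_n)(Tw_{n-1}-Tu+d-\bar d_n)-\kappa_nu,$$
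and $\kappa_n|u|\le\kappa_n\varepsilon+\|u\|n^{-2\delta}$. By (2.2) and (4.2), the functions $e_n=(|w_n-u|-\varepsilon)^+$ satisfy
$$e_n\le(1-\kappa_n)He_{n-1}+Ln^{-2\delta},\qquad L=\|u\|+\|v_0-u\|.\tag{4.3}$$

Let $\chi(s)=\min\{1,\rho(s,s_0)/\delta\}$. Define $p_0=1$ and $p_k=\chi Hp_{k-1}$. These continuous functions are nonnegative and decrease with $k$. Suppose that $\lim\max p_k>0$. Lemma 3 then gives an invariant set, which does not contain $s_0$ because $p_k\le\chi$ for $k\ge1$. This contradicts Assumption 2. Hence $p_N\le1/2$ for some $N$.

For $0\le\alpha\le1$ put $H_\alpha x=(1-\alpha+\alpha\chi)Hx$. For $t,t'\in[0,1]$,
$$(1-\alpha+\alpha t)(1-\alpha+\alpha t')\le1-\alpha+\alpha tt',$$
since the difference of the two sides is $\alpha(1-\alpha)(1-t)(1-t')$. Induction gives $H_\alpha^k1\le1-\alpha+\alpha p_k$, and therefore
$$H_\alpha^N1\le1-\alpha/2.\tag{4.4}$$

Take $\alpha=(n+N)^{-\delta}$. For $n<j\le n+N$ we have $\kappa_j\ge\alpha$ wherever $\chi<1$. Thus $1-\kappa_j\le1-\alpha+\alpha\chi$ on $S$. The operator $H_\alpha$ is monotone and sublinear, and $H_\alpha1\le1$. So (4.3) and (4.4) yield
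$$\|e_{n+N}\|\le\Bigl(1-\tfrac12(n+N)^{-\delta}\Bigr)\|e_n\|+NLn^{-2\delta}.$$
The last term is $o((n+N)^{-\delta})$, and $\sum(n+N)^{-\delta}$ diverges along every residue class modulo $N$. It follows that $\|e_n\|\to0$. Hence $\limsup\|w_n-u\|\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

The common state can also be dispensed with. From now on, $s_0$ serves only for normalization.

**ASSUMPTION 3.** Any two invariant sets intersect.

For finite $S$ this says that every pair of pure stationary policies has a single recurrent class.

**LEMMA 4.** *Under Assumption 3, for each $\delta>0$ there is a constant $L_\delta\ge1$, depending only on $q$ and $\delta$, such that for every reward and all $x,y\in C(S)$,*
$$\operatorname{sp}(x-y)\le3\operatorname{osc}_\delta(x-y)+L_\delta\operatorname{sp}\bigl((Tx-x)-(Ty-y)\bigr).\tag{4.5}$$

PROOF. Put $\Delta=(Tx-x)-(Ty-y)$. By (2.2), $\Delta\le0$ at a maximum point of $x-y$, and $\Delta\ge0$ at a minimum point. Thus $\|\Delta\|\le\operatorname{sp}(\Delta)$.

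Suppose that for every $k$ the inequality with $L_\delta=k$ fails for some reward and some $x,y$. Let $y_k$ be the corresponding difference $x-y$, shifted and scaled to have minimum $0$ and maximum $1$. Then $\operatorname{osc}_\delta(y_k)<1/3$, and (2.2) gives
$$y_k\le Hy_k+1/k,\qquad 1-y_k\le H(1-y_k)+1/k.$$

Pass to a subsequence converging at each point of a finite $\delta/2$-net of $S$. Lemma 3, applied to $y_k$ and to $1-y_k$, gives two invariant sets. Let $s$ be a common point, and let $t$ be a point of the net within $\delta/2$ of $s$. Membership of $s$ in the first set gives $\lim y_k(t)\ge2/3$. Membership in the second gives $\lim y_k(t)\le1/3$. This is a contradiction. ∎

Fix a dense sequence $\xi_1,\xi_2,\dots$ in $C(S)$ with $\|\xi_j\|\le j$. Fix positive integers $m_n$ with $nL_{1/n}/\sqrt{m_n}\to0$. At stage $n$ we run the damped operator $Dx=(x+Tx)/2$ from $n$ starting points:
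$$y_{n,j}=D^{m_n}\xi_j-D^{m_n}\xi_j(s_0),\qquad 1\le j\le n.$$
We keep the smoothest results. More precisely, let $u_n$ be the average of the $y_{n,j}$ with weights proportional to
$$\Bigl(\frac1n+\min_{i\le n}\operatorname{osc}_{1/n}(y_{n,i})-\operatorname{osc}_{1/n}(y_{n,j})\Bigr)^+.\tag{4.6}$$

**THEOREM 3.** *Under Assumption 3, let $r$ be solvable. Then (2.3) has exactly one solution $(d,u)$ with $u(s_0)=0$, and $(Tu_n(s_0),u_n)$ converges uniformly to it.*

PROOF. Let $(d,u)$ be any solution with $u(s_0)=0$. Again it suffices to prove convergence to it.

We use the following case of the theorem of Cominetti, Soto and Vaisman [5]. If $U$ is a nonexpansive self-map of a convex set of diameter $R$ in a normed space, and $x_{m+1}=(x_m+Ux_m)/2$, then $\|Ux_m-x_m\|\le2R/\sqrt{\pi m}$.

Apply this to $U=T-d$ on the ball with centre $u$ and radius $\|\xi_j-u\|$. For $j\le n$ we obtain
$$\operatorname{sp}(y_{n,j}-u)\le2\|\xi_j-u\|,\qquad \operatorname{sp}(Ty_{n,j}-y_{n,j})\le\frac{8(n+\|u\|)}{\sqrt{\pi m_n}}.$$
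The first inequality gives
$$\min_{j\le n}\operatorname{osc}_{1/n}(y_{n,j})\le\operatorname{osc}_{1/n}(u)+2\min_{j\le n}\|\xi_j-u\|\longrightarrow0.$$
Hence $\operatorname{osc}_{1/n}(y_{n,j}-u)\to0$, uniformly over the indices of positive weight in (4.6). The second inequality, (4.5) and the choice of $m_n$ now give $\operatorname{sp}(y_{n,j}-u)\to0$, uniformly over the same indices. All these functions vanish at $s_0$. So $\|u_n-u\|\to0$, and $Tu_n(s_0)\to Tu(s_0)=d$. ∎

In the methods of Theorems 2 and 3, the $n$th approximation depends continuously on $r$. The next theorem shows that Assumption 3 cannot be relaxed to allow two disjoint invariant sets in general, whichever method of this kind is used.

**THEOREM 4.** *There is a law satisfying (1) and (3), with two actions for each player, such that every play is almost surely absorbed in one of two absorbing states and the following holds. There is no sequence of continuous maps $\Phi_n$, from the set of solvable rewards with the supremum norm into $C(S)$, such that for every solvable $r$ the functions $\Phi_n(r)$ converge pointwise to the function $u$ of some solution of (2.3).*

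PROOF. Let $S=\{0,2\}\cup\{1/m:m\ge2\}\subset\mathbb R$ and $A=B=\{1,2\}$. The states $0$ and $2$ are absorbing. At $1/m$ the play stays with probability $1-1/m$. With the remaining probability it moves to $2$ if $(a,b)=(2,2)$, and to $0$ otherwise. This law is weakly continuous.

Given numbers $\beta_m\in[0,1]$ and $c_m\in\{0,1\}$, let the reward be zero at the absorbing states. At $1/m$ let it be the matrix
$$\frac1m\begin{pmatrix}-\beta_m&-\beta_m\\ \beta_m&-c_m\end{pmatrix},$$
where I chooses the row. This reward is continuous. Two such rewards whose parameters agree for $m\le M$ differ by at most $1/M$.

The functional equation forces $d=0$. Normalize $u(0)=0$ and put $c=u(2)$. The equation at $1/m$ becomes
$$u(1/m)=\max\{-\beta_m,\min\{\beta_m,\,c-c_m\}\}.$$
Therefore $c$ gives a continuous solution if and only if
$$\min\{\beta_m,|c-c_m|\}\longrightarrow0.\tag{4.7}$$

Suppose that the maps $\Phi_n$ exist, and put $\Gamma_n(r)=\Phi_n(r)(2)-\Phi_n(r)(0)$. Let $i_k$ be $0$ for even $k$ and $1$ for odd $k$. We fix the parameters in stages, starting with $M_0=1$ and $n_0=0$.

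At stage $k$, the parameters with $m\le M_{k-1}$ are already fixed. Complete them by $(\beta_m,c_m)=(1/k,i_k)$ for $m>M_{k-1}$, and call the resulting reward $r_k$. By (4.7) it is solvable, and all its solutions have $u(2)-u(0)=i_k$. So there is $n_k>n_{k-1}$ with
$$|\Gamma_{n_k}(r_k)-i_k|<1/3.$$
By continuity of $\Phi_{n_k}$, there is $M_k>M_{k-1}$ such that the same inequality holds for every solvable reward of our family whose parameters agree with those of $r_k$ for $m\le M_k$. Fix these parameters and go to the next stage.

The final reward $r$ has $\beta_m\to0$, so it is solvable by (4.7). But $|\Gamma_{n_k}(r)-i_k|<1/3$ for all $k$. Hence $\Gamma_n(r)$ diverges, a contradiction. ∎

## 5. Examples

The first example shows that a modification such as (4.1) is needed under Assumption 2. The two examples together show that Assumption 1 cannot be omitted from either direction of the equivalence of (a) and (b) in Theorem 1.

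**EXAMPLE 1.** Let $S=\{0\}\cup\{1/m:m\ge1\}$ and $s_0=0$, and give each player one action. The state $0$ is absorbing. From $1/m$ the play moves to $1/(m+1)$, $1/m$ and $1/\max\{m-1,1\}$ with probabilities $1/4$, $1/4$ and $1/2$. The invariant sets are $\{0\}$ and $S$, so Assumption 2 holds. There is no trap, by Remark 2.

Let $Q$ be the transition operator, $u(s)=s$ and $r=u-Qu$. Then $(0,u)$ is a solution. With $v_0=r$, White's method gives $v_n=u-Q^{n+1}u$. The chain on $S\setminus\{0\}$ is irreducible, aperiodic and positive recurrent. If $\nu$ is its stationary distribution, then
$$v_n(s)\to s-\int u\,d\nu\quad(s\ne0),\qquad v_n(0)=0.$$
The limit is discontinuous, so the convergence is not uniform. Damping replaces $Q$ by $(I+Q)/2$ in the iteration and gives the same limit. By Theorem 2, the sequence (4.1) converges uniformly to $u$.

**EXAMPLE 2.** Let $S=[-1,1]$ and $A=B=[0,1]$, and let the next state be $-ab\,s^3$. There is a trap with $\Theta=\{-1,1\}$, $\tau\theta=-\theta$, $E_\theta=\{\theta\}$, $F_\theta=\{-\theta\}$ and the actions $a=b=1$. Nevertheless, (b) of Theorem 1 holds.

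To see this, let $(d,u)$ be a solution, normalized by $u(0)=v_0(0)$, and put $x_n=T^nv_0-nd$. By (2.2),
$$|x_n(s)-u(s)|\le\max\{|v_0(t)-u(t)|:|t|\le|s|^{3^n}\}.$$
So $x_n\to u$ uniformly on $[-1+\delta,1-\delta]$ for each $\delta\in(0,1)$.

Given $\varepsilon>0$, let II take an optimal strategy in $(r+qu)(s,\cdot,\cdot)$ and multiply his action by $1-\delta$. By uniform continuity, this costs him at most $\varepsilon$ for small $\delta$, uniformly in $s$. It also sends the play into $[-1+\delta,1-\delta]$. Hence $\limsup\max(x_{n+1}-u)\le\varepsilon$. The same argument for player I gives the lower bound. Thus $x_n\to u$ uniformly on $S$.
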